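# Smoothness of the design and remainders of minimax risks in nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let the observations follow the model
$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with distinct design points $t_i\in[0,1]$ and independent $N(0,\sigma^2)$ errors. The function $g$ lies in the Sobolev space $W=H^2(0,1)$ and satisfies $\int_0^1 g''^2\le r\sigma^2$, where $r>0$ is fixed and known. The Demmler–Reinsch basis [7] consists of natural cubic splines $\phi_1,\dots,\phi_n$ with
$$\sum_i\phi_j(t_i)\phi_k(t_i)=\delta_{jk},\qquad \int_0^1\phi_j''\phi_k''=\delta_{jk}\omega_j,\qquad 0=\omega_1=\omega_2<\omega_3<\dots<\omega_n .$$

For estimating $g$, Speckman [13] minimized $J(\hat g)=n^{-1}\sup_gE\sum_i\{\hat g(t_i)-g(t_i)\}^2$ over linear estimators. Write the minimum as $\sigma^2d_J/n$. Write the infimum over all estimators, with $\sigma^2$ known, as $\sigma^2d_*/n$.

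For estimating $\sigma^2$, Buckley, Eagleson and Silverman [5] considered the estimators $Y^TDY/\operatorname{tr}D$, $D\ge0$, that are unbiased for linear $g$. They minimized the maximal mean squared error $M(D)$. They also minimized the criterion $K(D)$, which omits the part of the variance that depends on $g$. Write the two minima as $2\sigma^4/(n-d_M)$ and $2\sigma^4/(n-d_K)$.

Fujioka [8, Theorems 1–3 and Remarks] solved the linear and quadratic problems explicitly. His solutions are equivalent to
$$d_J=\min_{\gamma>0}\Big\{r\gamma+\sum_{j=1}^n(1-\sqrt{\gamma\omega_j})_+^2\Big\},\qquad d_K=\min_{\gamma>0}\Big\{\frac{r^2\gamma^2}2+\sum_{j=1}^n(1-\gamma\omega_j)_+^2\Big\},\tag{1.1}$$
with $d_M$ obtained from $d_K$ on replacing $\omega_j$ by $\omega_j(1+4\omega_j/r)^{-1/2}$. He then gave higher order expansions for the model sequence $\omega_j=\rho j^4/n$. We ask how far such expansions can be carried for the eigenvalues of an actual design. The following assumption is made throughout.

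**(A)** The empirical distribution function of the design satisfies $\delta_n=\sup|F_n-F|=o(n^{-4/9})$, where $F$ has a measurable density $p$ with $\Lambda^{-1}\le p\le\Lambda$.

This covers the quantile designs $F(t_i)=(2i-1)/2n$. It also covers almost every sequence of independent draws from $F$, the risks being conditional on the design. Put
$$\ell=\int_0^1p^{1/4},\qquad\rho=(\pi/\ell)^4,\qquad z=\Big(\frac{15rn}{2\rho}\Big)^{1/5},\qquad w=\Big(\frac{45r^2n^2}{8\rho^2}\Big)^{1/9}.$$
Extend $p$ to an even function of period 2, and measure its roughness by
$$V(k)=k\sup_{|h|\le1/k}\int_{-1}^1|p(t+h)-p(t)|^2dt .$$
For $0<s<1/2$, the condition $V(k)=O(k^{1-2s})$ says that $p$ belongs to the Besov space $B^s_{2,\infty}$.

Our main result is a lower bound valid for every individual design satisfying (A), together with a matching upper bound. It gives, for $0<s<1/2$,
$$d_*\le\tfrac23z+O(z^{1-2s})\iff d_J=\tfrac23z+O(z^{1-2s})\iff p\in B^s_{2,\infty}.\tag{1.2}$$
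Thus the remainder of the minimax risk determines the smoothness of the design in this range, and nonlinear estimators cannot remove the cost of roughness. If $V(k)\to0$, for instance if $p$ is Hölder continuous of an order greater than $1/2$, then $d_J=\frac23z+1+o(1)$. This last expansion can fail at Hölder order $1/2$.

Section 2 proves these statements. Section 3 gives their counterparts for quadratic estimators of $\sigma^2$. Both rest on eigenvalue estimates that are proved in Section 4.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\Lambda$.

## 2. Minimax risk for estimating $g$

Let $0=\lambda_1=\lambda_2<\lambda_3\le\cdots$ be the eigenvalues of $\int u''^2$ relative to $\int pu^2$ on $W$. For $f$ vanishing on $[1,\infty)$, define
$$\Delta_f(k)=\sum_{j\ge1}f(\lambda_j/k^4)-\frac{\ell k}\pi\int_0^1f(\xi^4)\,d\xi-f(0).$$
Let $f_J(u)=(1-\sqrt u)_+^2$ and $f_K(u)=(1-u)_+^2$. For these two functions put
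$$I_f(k)=\int_1^\infty\Delta_f(u)\,G_f(u/k)\frac{du}u,\qquad G_f(v)=\frac{4(1+3v^4+c_fv^8)}{(1+v^4)^3},$$
where $c_{f_J}=6$ and $c_{f_K}=3$. Section 4 shows that, for $f=f_J,f_K$ and $k\ge1$,
$$\lambda_j\asymp j^4\quad(j\ge3),\qquad n\omega_j=\lambda_j\{1+O(j\delta_n)\}\quad(3\le j\le c/\delta_n),\tag{2.1}$$
$$|\Delta_f(k)|\le C\{V(k)+V(k)^{1/2}+k^{-1}\},\tag{2.2}$$
$$cV(k)-C\le I_f(k)\le CV(k)+C.\tag{2.3}$$

Call a positive function $\psi$ on $[1,\infty)$ a *gauge* if $\psi(k)/k$ is nonincreasing and $\psi(k)/k^a$ is nondecreasing for some $a>0$. Put
$$Q_\psi=\limsup_{k\to\infty}V(k)/\psi(k)\in[0,\infty].$$

**THEOREM 1.** *Assume* (A), *and let* $R_J=d_J-\frac23z-1$. *The following hold as* $n\to\infty$.

(i) *Always* $\limsup R_J\ge0$. *If* $V$ *is bounded, so is* $R_J$. *If* $V(k)\to0$, *then* $R_J\to0$.

(ii) *For every gauge* $\psi$,
$$cQ_\psi\le\limsup\frac{R_J}{\psi(z)}\le\limsup\frac{|R_J|}{\psi(z)}\le CQ_\psi,$$
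*where* $c,C$ *depend only on* $\Lambda$ *and* $a$.

(iii) *There is a density* $p$ *with* $1/2\le p\le3/2$, *Hölder continuous of order* $1/2$, *for which* $R_J$ *does not converge.*

PROOF. In (1.1) put $\gamma=nk^{-4}$ and $x=rn$. The quantity to be minimized becomes $xk^{-4}+\sum f_J(n\omega_j/k^4)$. We compare it with
$$H(x,k)=xk^{-4}+\sum_jf_J(\lambda_j/k^4).$$

Both sums increase with $k$, and by (2.1) they are of order $k$ for $1\le k\le c/\delta_n$. Hence both minima are attained in a range $k\asymp z$. In this range only $O(k)$ terms are nonzero. Since $uf_J'(u)$ is bounded, the two sums differ there by $O(k^2\delta_n)=o(1)$. A bounded change of $x$ changes $H$ and $z$ by $o(1)$. Therefore, for real $x\to\infty$ and $n=\lceil x/r\rceil$,
$$d_J=\min_kH(x,k)+o(1),$$
and we may compute $z$ with $x$ in place of $rn$.

The function $H$ is strictly convex in $k^{-2}$, so its minimizer $k_1(x)$ is unique and continuous. With $k=\pi zv/\ell$,
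$$H(x,k)=z\Big(\frac2{15}v^{-4}+\frac8{15}v\Big)+1+\Delta_{f_J}(k).$$
The bracket has minimum $2/3$, attained at $v=1$. Setting $k_0(x)=\pi z/\ell$, we obtain
$$\Delta_{f_J}(k_1(x))-o(1)\le R_J\le\Delta_{f_J}(k_0(x))+o(1).\tag{2.4}$$
Both $k_0$ and $k_1$ are of order $z$ and take all sufficiently large real values.

The last two assertions of (i) and the last inequality of (ii) follow from (2.2) and (2.4). Suppose that $\limsup R_J<0$. Then $\Delta_{f_J}(k)$ is eventually below a negative constant. Since $G_f>0$ and $G_f(0)=4$, this gives $I_{f_J}(k)\to-\infty$, contrary to (2.3). This proves (i).

Next suppose that $R_J\le B\psi(z)$ for large $n$, with $B>0$. By (2.4), $\Delta_{f_J}(u)\le CB\psi(u)$ for large $u$. Since $\psi(kv)\le\psi(k)\max(v^a,v)$,
$$I_{f_J}(k)\le CB\psi(k)\int_0^\infty\max(v^a,v)\,G_{f_J}(v)\frac{dv}v+O(1).$$
The integral is finite, so (2.3) yields $cQ_\psi\le B$. Together with (i), this proves the first inequality of (ii).

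For (iii), fix $B\ge1$ and take
$$p(t)=1+B\sum_mN_m^{-1/2}\cos\pi N_mt .$$
Here the integers $N_m$ satisfy $2\le N_{m+1}/N_m\to\infty$, and $N_1$ is so large that $1/2\le p\le3/2$. Splitting the series at $N_m=1/|h|$ shows that $|p(t+h)-p(t)|=O(|h|^{1/2})$. By Parseval's identity,
$$V(k)=4B^2k\sup_{|h|\le1/k}\sum_m\frac{\sin^2(\pi N_mh/2)}{N_m}\le\pi^2B^2\sum_m\min\Big(\frac k{N_m},\frac{N_m}k\Big).$$
Thus $V$ is bounded, $V(N_m)\ge4B^2$, and $\limsup V(N_m/B^2)\le\pi^2$. By (2.3) with $\Lambda=2$, we can fix $B$ so large that
$$I_{f_J}(N_m)-I_{f_J}(N_m/B^2)\ge1\quad\text{for large }m.\tag{2.5}$$

Suppose that $R_J\to d$. Then $\Delta_{f_J}\to d$ by (2.4), so $I_{f_J}(k)=(4d+o(1))\log k$. Since $I_{f_J}$ is bounded, $d=0$. But $G_f(v)-G_f(B^2v)$ is integrable for $dv/v$, so the left side of (2.5) tends to zero by dominated convergence. This contradiction completes the proof.

**THEOREM 2.** *Under* (A), *Theorem* 1(ii) *also holds with* $d_*$ *in place of* $d_J$. *In particular,* (1.2) *holds for* $0<s<1/2$.

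PROOF. Since $d_*\le d_J$ and $\log n=o(\psi(z))$, the auxiliary bound $d_*\ge d_J-O(\log n)$ suffices. We use a conditioned normal prior, following the idea of Pinsker [12].

Let $\sigma=1$ and $g=\sum\theta_j\phi_j$, so that the data are independent $y_j\sim N(\theta_j,1)$. Let $\gamma_0$ be the minimizer for $d_J$ in (1.1). Keep the indices $j\ge3$ with $b_j=\sqrt{\gamma_0\omega_j}<1$, and set the other $\theta_j$ equal to zero. Put $a_j=1-b_j$ and $N=r\gamma_0\asymp z$. The stationarity equation and (1.1) give
$$N=\sum a_jb_j,\qquad d_J=2+N+\sum a_j^2 .$$
The constraint on $g$ reads $T:=\sum b_j^2\theta_j^2\le N$.

Under $P_u$, let the $\theta_j$ be independent $N(0,ua_j/b_j)$. Under $P_1$, the variable $T$ has mean $N$ and variance at most $N/2$, so $|T-N|\le\sqrt N$ with probability at least $1/2$. For such $T$ and large $N$, the set $\{u:N-1<uT<N\}$ has length at least $1/(2N)$ and lies in $|u-1|\le2N^{-1/2}$. By Fubini's theorem, some $u$ in this interval satisfies
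$$P_u(\mathcal B)\ge\frac1{16\sqrt N},\qquad\mathcal B=\{N-1<T<N\}.$$
Use the prior $P_u(\,\cdot\mid\mathcal B)$. Let $E$ denote expectation under it, and let $\hat\theta$ be the posterior mean.

The posterior under $P_u$ is $N(A_uy,A_u)$, where $A_u=\operatorname{diag}\{ua_j/(b_j+ua_j)\}\le I$. For every vector $v$, Jensen's inequality gives
$$\exp\{v^T(\hat\theta-A_uy)\}\le e^{|v|^2/2}/P_u(\mathcal B\mid y).$$
Take $v=\hat\theta-A_uy$. Since $E\{1/P_u(\mathcal B\mid y)\}=1/P_u(\mathcal B)$, a second use of Jensen's inequality gives
$$E|\hat\theta-A_uy|^2\le2\log\{1/P_u(\mathcal B)\}=O(\log n).$$
Also $E|(A_u-A_1)y|^2\le CN^{-1}\sum a_j^2b_j^2(E\theta_j^2+1)\le C$. Hence the Bayes risk is
$$E|A_1y-\theta|^2-E|A_1y-\hat\theta|^2\ge\sum a_j^2+N-1-O(\log n)=d_J-O(\log n).$$
Taking $\psi(k)=k^{1-2s}$ gives (1.2), which completes the proof.

REMARK. For small $b>0$ and $0<s<1/2$, the density $1+b\sum_{m\ge1}2^{-ms}\cos2^m\pi t$ is Hölder continuous of order $s$ and has $V(k)\asymp k^{1-2s}$. For this design, $d_*$ exceeds $2z/3$ by a fixed multiple of $z^{1-2s}$ for infinitely many $n$.

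Continuity and positivity of $p$ give no rate at all. Given positive $\epsilon_n\to0$, the function
$$\psi(k)=k\sup_n\epsilon_n\min\{1,(n^{1/5}/k)^{1/2}\}$$
is a gauge and is $o(k)$. Choose increasing integers $N_m$ with $\psi(N_m)\le16^{-m}N_m/m$. Then $p=1+\sum_{m\ge1}4^{-m}\cos\pi N_mt$ has $Q_\psi=\infty$. Consequently $\limsup\,(d_*-\frac23z)/(z\epsilon_n)=\infty$.

REMARK. Speckman [13] found the leading term of $d_J$. For its optimality among all estimators, see Pinsker [12] and Golubev and Nussbaum [9]. Belitser and Levit [2] and Allard [1] studied second order terms in the sequence model, starting from the semi-axes of the ellipsoid. Here the semi-axes are governed by a possibly rough design, and the estimates also go in the converse direction.

Fujioka [8, (4.3)] states the constant term $1/2$ for the model sequence (Euler–Maclaurin summation for that sequence gives $-1/2$). By Theorem 1(i), no design satisfying (A) has a constant term smaller than 1. We do not determine the constant term of $d_*$.

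## 3. Minimax risks for estimating $\sigma^2$

This section concerns only the quadratic estimators described in Section 1. Define
$$R_K=d_K-\frac45w-1,\qquad R_M=d_M-\frac45w-\frac4{117}\sqrt{90w}-1+\frac{2680}{25857}.$$

**THEOREM 3.** *Under* (A), *all three assertions of Theorem* 1 *hold for* $R_K$ *and for* $R_M$, *with* $w$ *in place of* $z$.

PROOF. Put $x=rn$ and $\gamma=nk^{-4}(1+\eta)^{1/2}$, where $\eta=0$ for $K$ and $\eta=4k^4/x$ for $M$. After $n\omega_j$ is replaced by $\lambda_j$, the quantity to be minimized is
$$H(x,k)=\tfrac12x^2k^{-8}(1+\eta)+\sum_jf_\eta(\lambda_j/k^4),\qquad f_\eta(u)=\bigg(1-u\sqrt{\frac{1+\eta}{1+\eta u}}\bigg)_+^2 .$$
We have $f_0=f_K$ and $f_J\le f_\eta\le f_K$.

As in Theorem 1, the minimizers lie in a range $k\asymp w$. The replacement of the eigenvalues costs $O(w^2\delta_n)=o(1)$, and $x$ may be treated as a real variable. Strict convexity in $\gamma/n$ shows that the minimizer $k_1(x)$ of $H$ is unique and continuous.

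Write $k=\pi wv/\ell$. Then $\eta=\epsilon v^4$, where $\epsilon=0$ for $K$ and $\epsilon=(90/w)^{1/2}$ for $M$. Uniformly in $u$,
$$f_\eta(u)=(1-u)_+^2\{1-\eta u+\eta^2(u^2+u/4)+O(\eta^3)\}.$$
Integrating this expansion gives
$$H=1+w\{h_0(v)+\epsilon h_1(v)+\epsilon^2h_2(v)\}+\Delta_{f_\eta}(k)+o(1),$$
where
$$h_0=\frac4{45}v^{-8}+\frac{32}{45}v,\qquad h_1=\frac4{45}v^{-4}-\frac{32}{585}v^5,\qquad h_2=\frac{296}{9945}v^9 .$$
The function $h_0$ has its unique minimum $4/5$ at $v=1$. Moreover $h_0''(1)=32/5$ and $h_1'(1)=-368/585$. In the range considered, the minimum of the braces is therefore
$$\frac45+\frac4{117}\epsilon-\frac{2680}{25857}\,\frac{\epsilon^2}{90}+O(\epsilon^3).$$
It is attained, up to $O(\epsilon^3)$, at $v=1+23\epsilon/234$. Let $k_0(x)$ correspond to this $v$.

We thus obtain (2.4) for $R_K$ and $R_M$, with $f_\eta$ in place of $f_J$. For $K$ we have $f_\eta=f_K$, and the rest of the proof of Theorem 1 applies unchanged.

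For $M$, the function $f_\eta(u)$ is smooth on $(\eta,u)\in[0,1]^2$ and has a double zero at $u=1$. Hence $(f_\eta-f_K)'$ has Lipschitz constant $O(\eta)$ on $[0,\infty)$. Theorem 4 below then gives
$$|\Delta_{f_\eta}(k)-\Delta_{f_K}(k)|\le Ck^{-1/2}\{1+V(k)\}.\tag{3.1}$$
This error is $o(1)$ if $V(k)=o(k^{1/2})$, and it is $o(\psi(k))$ if $V(k)=O(\psi(k)+k^{1/2})$. So the earlier proof yields (iii), the last two assertions of (i), and the last inequality of (ii).

Suppose now that $R_M\le B\psi(w)$ eventually, with $B>0$. By (1.1), $d_K\le d_M$, so $R_K\le O(\psi(w)+w^{1/2})$. The result for $K$, applied to the gauge $\psi(k)+k^{1/2}$, shows that $V(k)=O(\psi(k)+k^{1/2})$. Thus the error (3.1) is $o(\psi)$, and the earlier argument gives $cQ_\psi\le B$.

Finally, suppose that $\limsup R_M<0$. The preceding paragraph, with $\psi(k)=k^{1/4}$, makes the error (3.1) tend to zero. We then reach the same contradiction to (2.3) as before. This completes the proof.

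REMARK. The terms of order $w$ go back to Buckley et al. [5] and Carter et al. [6]. Apart from sign and normalization, the term of order $w^{1/2}$ is the one found by Fujioka [8, (4.8)] for the model sequence. Theorem 3 with $\psi(k)=k^{1/2}$ gives its exact range of validity under (A):
$$d_M=\frac45w+\frac4{117}\sqrt{90w}+o(\sqrt w)\iff\|p(\cdot+h)-p\|_{L^2(-1,1)}=o(|h|^{1/4}).$$

## 4. Asymptotic results for the eigenvalues

In this section all implied constants depend only on $\Lambda$.

We use the classical modes of a uniform free beam of length $L\ge c$. The eigenvalues of $\int_0^Lv''^2$ relative to $\int_0^Lv^2$ are $\xi_j^4$. Here $\xi_1=\xi_2=0$, and the numbers $\xi_jL$, $j\ge3$, are the positive roots of $\cos t\cosh t=1$. Hence
$$\xi_j=\bar\xi_j+O(e^{-j}/L),\qquad\bar\xi_j=(j-3/2)\pi/L.$$
The normalized modes $\chi_1,\chi_2$ are linear. For $j\ge3$,
$$\chi_j(x)=L^{-1/2}\{\cosh\xi_jx+\cos\xi_jx-s_j(\sinh\xi_jx+\sin\xi_jx)\},\qquad s_j=1+O(e^{-\xi_jL}).$$
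It follows that, for $j\ge3$ and $i=0,1,2$,
$$\chi_j^{(i)}(x)=\sqrt{2/L}\,\xi_j^i\Big\{\cos\Big(\bar\xi_jx+\frac\pi4+\frac{i\pi}2\Big)+O\big(e^{-cjx/L}+e^{-cj(L-x)/L}\big)\Big\}.\tag{4.1}$$

We first check (2.1). Comparison with the uniform beam gives $\lambda_j\asymp j^4$. Put $a(u)=\int u''^2$, $b(u)=\int u^2dF$ and $b_n(u)=\int u^2dF_n$. For $k\ge1$, integration by parts and the inequality $\|u'\|_2\le C(k\|u\|_2+k^{-1}\|u''\|_2)$ give
$$|b_n-b|\le2\delta_n\|u\|_2\|u'\|_2\le Ck\delta_n(b+k^{-4}a).$$
So the quotients $b_n/(b_n+k^{-4}a)$ and $b/(b+k^{-4}a)$ differ by at most $Ck\delta_n$.

The space $W$ splits, orthogonally for $a$ and $b_n$, into the natural splines and the functions vanishing at the design points. The $j$th max–min values of the two quotients are therefore $(1+n\omega_j/k^4)^{-1}$ and $(1+\lambda_j/k^4)^{-1}$, for $j\le n$. Since $\delta_n\ge1/(2n)$, taking $k=j$ proves (2.1).

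**THEOREM 4.** *Let* $\Lambda^{-1}\le p\le\Lambda$. *Then* (2.2) *holds for* $f_J$. *It also holds, with a common constant, for all* $f\in C^1[0,\infty)$ *that vanish on* $[1,\infty)$ *and satisfy* $|f'(u)-f'(v)|\le2|u-v|$.

PROOF. We begin with the second class, which contains $f_K$. Write $\epsilon=V(k)^{1/2}$; this number need not be small.

*Change of variables.* Put $\theta(t)=p(t/k)^{1/4}$. The numbers $\lambda_j/k^4$ are the eigenvalues of $a=\int_0^ku''^2$ relative to $b=\int_0^k\theta^4u^2$.

Let $\vartheta$ be the convolution of $\theta$ with a fixed smooth even probability density supported in $[-1,1]$. Then $\vartheta\asymp1$, its first two derivatives are bounded, and on $[0,k]$
$$\|\theta-\vartheta\|_2+\|\vartheta'\|_2+\|\vartheta''\|_2\le C\epsilon.$$
Evenness and periodicity give $\vartheta'(0)=\vartheta'(k)=0$ and $\int_0^k\vartheta=\int_0^k\theta=\ell k=:L$.

Substitute $x=\int_0^t\vartheta$ and $u=\vartheta^{-3/2}v(x)$, and put $\kappa=d\log\vartheta/dx$. The forms become
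$$a=\int_0^L(v''+\alpha v'+\beta v)^2dx,\qquad b=\int_0^L(1+h)v^2dx,$$
where
$$\alpha=-2\kappa,\qquad\beta=\tfrac34\kappa^2-\tfrac32\kappa',\qquad h=(\theta/\vartheta)^4-1.$$
These three functions are bounded and have $L^2$ norms $O(\epsilon)$. Since $\kappa(0)=\kappa(L)=0$ and $\int(\theta/\vartheta-1)\,dx=0$, we also have
$$\int_0^L\beta=O(\epsilon^2),\qquad\int_0^Lh=O(\epsilon^2).\tag{4.2}$$

*Expansion of the trace.* Give $H^2(0,L)$ the squared norm $\int(v''^2+v^2)$. Let the operators $S_0$, $Y$ and $I+X$ represent the forms $\int v^2$, $\int hv^2$ and $a+b$. The interpolation inequality for $v'$ gives $cI\le I+X\le CI$. The operator $S_0$ has eigenvalues $\mu_j=(1+\xi_j^4)^{-1}$ and orthonormal eigenvectors $v_j=\mu_j^{1/2}\chi_j$.

Define maps into $L^2$ by $Dv=v''$ and $Zv=\alpha v'+\beta v$. Then
$$X=Y+D^*Z+Z^*D+Z^*Z.$$
By (4.1), the Hilbert–Schmidt norms satisfy
$$\|Y\|_{HS}^2+\|Z\|_{HS}^2\le C\epsilon^2L^{-1}\sum_j\mu_j(1+\xi_j^2)\le C\epsilon^2.$$
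Since $D$ and $Z$ are bounded, $\|X\|_{HS}\le C\epsilon$ as well.

The operator
$$S=(I+X)^{-1/2}(S_0+Y)(I+X)^{-1/2}$$
has eigenvalues $\tilde\mu_i=(1+\lambda_i/k^4)^{-1}$ and an orthonormal eigenbasis $\tilde v_i$. By the spectral theorem, $(I+X)^{-1/2}-I$ is bounded, has Hilbert–Schmidt norm $O(\epsilon)$, and differs from $-X/2$ by an operator of trace norm $O(\epsilon^2)$. Hence $\|S-S_0\|_{HS}\le C\epsilon$, and
$$S-S_0=Y-\tfrac12(XS_0+S_0X)+\text{an operator of trace norm }O(\epsilon^2).\tag{4.3}$$

The function $\varphi(\mu)=f(\mu^{-1}-1)$ vanishes for $\mu\le1/2$ and has a Lipschitz derivative on $(0,1]$. Thus
$$|\varphi(\tilde\mu_i)-\varphi(\mu_j)-\varphi'(\mu_j)(\tilde\mu_i-\mu_j)|\le C(\tilde\mu_i-\mu_j)^2.$$
As in the usual proof of Klein's trace inequality, multiply by $|\langle\tilde v_i,v_j\rangle|^2$ and sum over $i,j$. This gives
$$\big|\operatorname{tr}\{\varphi(S)-\varphi(S_0)-\varphi'(S_0)(S-S_0)\}\big|\le C\|S-S_0\|_{HS}^2\le C\epsilon^2.$$

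*The linear term.* By (4.3), $|\operatorname{tr}\varphi'(S_0)(S-S_0)|$ is at most
$$C\epsilon^2+C\sum_{\xi_j<1}\Big\{\Big|\int h\chi_j^2\Big|+\Big|\int\alpha\chi_j'\chi_j''\Big|+\Big|\int\beta\chi_j\chi_j''\Big|\Big\}.$$
There are $O(L)$ indices, and $j=1,2$ contribute $O(\epsilon)$. For the other indices, (4.1) splits each product of modes into three parts.

- The constant part is $O(1/L)$ and is absent from $\chi_j'\chi_j''$. By (4.2), these parts contribute $O(\epsilon^2)$.
- The oscillating part is $O(1/L)$ times $\sin2\bar\xi_jx$ or $\cos2\bar\xi_jx$. Each of these two families is orthogonal on $(0,L)$. By the Bessel and Cauchy–Schwarz inequalities, these parts contribute $O(\epsilon)$.
- The error has $L^2$ norm $O((Lj)^{-1/2})$. These parts also contribute $O(\epsilon)$.

Therefore $\operatorname{tr}\varphi(S)-\operatorname{tr}\varphi(S_0)=O(\epsilon^2+\epsilon)$. The midpoint rule with nodes $\bar\xi_j$, $j\ge2$, gives
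$$\operatorname{tr}\varphi(S_0)=2f(0)+\sum_{j\ge3}f(\xi_j^4)=\frac L\pi\int_0^1f(\xi^4)\,d\xi+f(0)+O(1/L).$$
This proves (2.2) for the second class.

*The function* $f_J$. Direct integration shows that $f_J(u)=\frac14f_K(u)+\frac32\int_0^1f_K(u/v^4)\,v\,dv$. Hence
$$\Delta_{f_J}(k)=\tfrac14\Delta_{f_K}(k)+\tfrac32\int_0^1\Delta_{f_K}(kv)\,v\,dv.$$
The range $v<1/k$ contributes $O(k^{-2})$. On the rest, use the bound for $f_K$ and the inequality $V(kv)\le4V(k)/v$, which follows from subadditivity of the modulus of continuity. This completes the proof.

The lower bound comes from a sum rule, in which the cost of roughness is the gap between an arithmetic and a geometric mean.

**THEOREM 5.** *Let* $\Lambda^{-1}\le p\le\Lambda$ *and* $k\ge1$. *Then*
$$cV(k)-C\le\sum_{j\ge3}\log\Big(1+\frac{k^4}{\lambda_j}\Big)-\sqrt2\,\ell k+4\log k\le CV(k)+C.\tag{4.4}$$
*The middle expression equals* $I_f(k)+O(1)$ *for* $f=f_J$ *and* $f=f_K$. *In particular,* (2.3) *holds.*

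PROOF. *The determinant.* Put $q(t)=p(t/k)$. Let $u_1,u_2$ solve $u''''+\zeta qu=0$ on $[0,k]$, with $(u,u',u'',u''')(0)$ equal to $(1,0,0,0)$ and $(0,1,0,0)$. Let $U$ and $N$ be the matrices with columns $(u_i,u_i')^T$ and $(-u_i''',u_i'')^T$, evaluated at $t=k$. Then $P(\zeta)=\det N$ is entire of order at most $1/4$, and its zeros are the numbers $-\lambda_j/k^4$.

The multiplicities also agree. Write a dot for $d/d\zeta$. Green's formula shows that $U^TN$ is symmetric and that
$$U^T\dot N-N^T\dot U=\Big(\int qu_iu_j\Big)_{i,j},$$
which is positive definite for real $\zeta$. If the columns of $E$ form a basis of $\ker N$, then $(UE)^TN=0$ and $(UE)^T\dot NE$ is nonsingular. So the order of the zero is $\dim\ker N$.

Expanding the solutions to first order in $\zeta$ gives
$$P(\zeta)=\Big\{\int q\int t^2q-\Big(\int tq\Big)^2\Big\}\zeta^2+\cdots=k^4\operatorname{var}(p)\,\zeta^2+\cdots,$$
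where the variance $\operatorname{var}(p)$ of the design distribution is of order 1. By Hadamard's factorization theorem,
$$\log P(1)=\sum_{j\ge3}\log(1+k^4/\lambda_j)+4\log k+O(1).\tag{4.5}$$

*The sum rule.* Take $\zeta=1$, and put $m_{ij}=u_1^{(i)}u_2^{(j)}-u_1^{(j)}u_2^{(i)}$. The minors $m_{03}$ and $m_{12}$ are equal, because they have the same derivative and initial value. The vector
$$y=(y_0,\dots,y_4)=(m_{01},m_{02},m_{12},m_{13},m_{23})$$
has $y(0)=(1,0,0,0,0)$ and $y_4(k)=P(1)$. It satisfies
$$y_0'=y_1,\quad y_1'=2y_2,\quad y_2'=y_3,\quad y_3'=y_4+qy_0,\quad y_4'=qy_1,$$
together with the Plücker relation $y_1y_3=y_0y_4+y_2^2$.

Write the system as $y'=A(q)y$. The matrix $A(q)$ is nonnegative, irreducible and entrywise nondecreasing in $q$. Every transition matrix over a unit interval therefore lies entrywise between the positive matrices $e^{A(1/\Lambda)}$ and $e^{A(\Lambda)}$. Consequently $y_i(1)\asymp1$, and $y_i(t)\asymp y_j(t)>0$ for all $t\ge1$.

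For $t\ge1$, define
$$X_1=\frac{y_1}{y_0},\quad X_2=\frac{2y_2}{y_1},\quad X_3=\frac{2y_0y_4}{y_1y_2},\quad X_4=\frac{qy_1}{y_4},\qquad\Gamma=\sqrt2\,q^{1/4}.$$
All five quantities are of order 1. The system and the Plücker relation give
$$\{\log(y_0y_2^2y_4)\}'=\sum_iX_i,\qquad\prod_iX_i=\Gamma^4,\qquad X_1'=X_1(X_2-X_1).\tag{4.6}$$
Integrating the first identity, and using $\int_0^k\Gamma=\sqrt2\,\ell k$, we obtain
$$\log P(1)=\sqrt2\,\ell k+\mathcal E+O(1),\qquad\mathcal E=\int_1^k\Big(\frac14\sum_iX_i-\Gamma\Big)dt.\tag{4.7}$$
By the second identity,
$$\frac14\sum_iX_i-\Gamma=\frac\Gamma4\sum_i\Big(\frac{X_i}\Gamma-1-\log\frac{X_i}\Gamma\Big)\asymp\sum_i(X_i-\Gamma)^2.\tag{4.8}$$

*The lower bound.* By (4.8) and the third identity of (4.6),
$$\int_1^k\{(X_1-\Gamma)^2+X_1'^2\}\le C\mathcal E.$$
Comparing the increments of $\Gamma$ with those of $X_1$, we get, for $k\ge2$ and $0<h\le1$,
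$$\int_1^{k-h}|\Gamma(t+h)-\Gamma(t)|^2dt\le C\mathcal E.$$
Increments of $q$ and $\Gamma$ are comparable, and the omitted end intervals have bounded length. Hence $V(k)\le C(\mathcal E+1)$. For $k<2$ this inequality is trivial.

*The upper bound.* On positive vectors let $d(y,y^*)=\max_{i,j}\log\{y_iy_j^*/(y_jy_i^*)\}$. Birkhoff's theorem [4] says that matrices with all entries in $[c,C]$ contract this projective distance by a common factor $\tau<1$.

Fix $t\in[1,k]$, and let
$$y^*=(1,\ \Gamma,\ \Gamma^2/2,\ \Gamma^3/2,\ \Gamma^4/4),\qquad\Gamma=\Gamma(t).$$
This is an eigenvector of $A(q(t))$, and all the $X_i$ equal $\Gamma(t)$ at $y^*$. By variation of constants, the transition matrix over a unit interval differs from $e^{A(q(t))}$ by at most $C\int|q(u)-q(t)|\,du$, taken over that interval. Hence, for $2\le t'\le t$,
$$d(y(t'),y^*)\le\tau\,d(y(t'-1),y^*)+C\int_{t'-1}^{t'}|q(u)-q(t)|\,du.$$
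Iterate this from $t$ down to $[1,2)$, where the distance is bounded. Since $|\log(X_i(t)/\Gamma(t))|\le2d(y(t),y^*)$, we find
$$|X_i(t)-\Gamma(t)|\le C\tau^t+C\int_0^t\tau^h|q(t-h)-q(t)|\,dh.$$
Now $\|q(\cdot-h)-q\|_{L^2(0,k)}\le(1+h)V(k)^{1/2}$. Minkowski's inequality and (4.8) therefore give $\mathcal E\le C(1+V(k))$. Together with (4.5), (4.7) and the lower bound, this proves (4.4).

*Passage to* $I_f$. Apply Taylor's formula $\Phi(y)=-\frac12\int_y^\infty(u-y)^2\Phi'''(u)\,du$ to $\Phi(y)=\log(1+y^{-1})$ at $y=\lambda$, and to $\Phi(y)=\log(1+y^{-2})$ at $y=\sqrt\lambda$. For $f=f_K$ and $f=f_J$ respectively, it gives
$$\log(1+\lambda^{-1})=\int_0^\infty f(\lambda/v^4)\,G_f(v)\frac{dv}v.$$
So the sum in (4.4) equals
$$\int_0^\infty\sum_{j\ge3}f(\lambda_j/u^4)\,G_f(u/k)\frac{du}u.$$
The range $u<1$ contributes $O(1)$, since $\lambda_j\asymp j^4$. For $u\ge1$ the inner sum is
$$\Delta_f(u)+\frac{\ell u}\pi\int_0^1f(\xi^4)\,d\xi-1.$$
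The first term contributes $I_f(k)$. By Fubini's theorem, the second contributes
$$\frac\ell\pi\int_0^\infty\log(1+k^4/\xi^4)\,d\xi+O(1)=\sqrt2\,\ell k+O(1).$$
The third contributes $-4\log k+O(1)$. This completes the proof.

REMARK. For strings and $2\times2$ canonical systems, Bessonov and Denisov [3] expressed an entropy through a gap between arithmetic and geometric means, and compared it with the oscillation of the coefficients. Theorem 5 uses the same principle for a fourth order equation on a finite interval. The sum $\sum X_i$ has the form of the superpotential of Marsh and Rietsch [10] for the Grassmannian of planes in four-space. Mikkelsen [11] obtained direct remainder estimates for Riesz means under stronger regularity assumptions on the coefficients.
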